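\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\UCb}{\mathrm{UC}_{\rm b}}

\title[Uniqueness of Abstract Viscosity Solutions]{Uniqueness and Non-Uniqueness of Viscosity Solutions to Abstract Cauchy Problems in Vector Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask on which vector lattices the abstract viscosity solutions of Fuchs and Nendel are unique, when the full domain of the generator and all positive functionals are used for testing. On a Banach lattice with an order unit, we prove a comparison principle for every $K$-convex monotone semigroup $S$ with $S(t)0\geq0$, provided that $K$ is strongly right-continuous in norm and is a semigroup or has a dense upper Lipschitz set. On every separable Banach lattice without an order unit, uniqueness fails for the norm generator of some positive linear contraction semigroup. On a Banach lattice that is not isomorphic to an AM-space, it fails for every operator and every initial value: a generic continuous curve solves all equations at once. We illustrate the results with controlled L\'evy processes in Hilbert spaces and the heat equation in $L^p$.
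\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the uniqueness of viscosity solutions to
\begin{equation}\label{eq:cp}
u'(t)=Lu(t)\quad\text{for }t>0,\qquad u(0)=u_0,
\end{equation}
where $L$ generates a nonlinear monotone semigroup $S$ on a vector lattice $X$. Fuchs and Nendel \cite{FN} define such solutions in any locally convex vector lattice. At the time of contact, a test function has to lie in a set $D\subset D(L)$ and to agree with the solution under a positive functional from a set $M$. They prove the viscosity inequalities for the orbits of $K$-convex semigroups, and they address uniqueness only in ${\rm C}_{\rm b}(\R^d)$, where classical results are available. Enlarging $D$ and $M$ leaves fewer solutions, so the most favourable choice for uniqueness is $D=D(L)$ and $M=X'_+$. On which lattices does this choice single out the orbit?

We consider the semigroups of \cite{FN} with all limits taken in norm, and we assume in addition that $K$ is a semigroup or has a dense upper Lipschitz set. We call these semigroups \emph{admissible}. Separable Banach lattices then fall into three classes.
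\begin{enumerate}[(1)]
\item If $X$ has an order unit, as ${\rm C}([0,1])$ does, then uniqueness holds for every admissible semigroup.
\item If $X$ is isomorphic to an AM-space without order unit, such as ${\rm C}_0(\R^d)$, then uniqueness holds for $L=0$ and fails for some linear admissible semigroup.
\item In every other case, for instance in $L^p(\R^d)$ or $\ell^p$ with $p<\infty$, uniqueness fails for every operator and every initial value.
\end{enumerate}
Separability is needed only for the counterexample in (2). We also determine the boundary of the third class among all Fr\'echet lattices.

Comparison principles are usually derived from the form of the operator, cf.\ \cite{CIL} in finite and \cite{FGS} in infinite dimensions. The existence theorems in \cite{NR,GNR,FN} need no such form, and Nendel and R\"ockner \cite[Section 4]{NR} point out that it is unclear in general how rich the class of test functions is. The abstract uniqueness results closest to (1) are of two kinds. The first kind assumes a range condition, as in the theory of accretive operators \cite{CL}. For its use with viscosity solutions, see Feng and Kurtz \cite{FK} and, for linear resolvent equations, Costantini and Kurtz \cite[Theorem 4.8]{CK}. The second kind assumes convexity and uses other solution concepts. Denk, Kupper, and Nendel \cite[Theorem 3.5]{DKN} prove uniqueness of classical solutions when the norm is order continuous. Blessing, Denk, Kupper, and Nendel \cite[Section 2.3]{BDKN} obtain a one-sided comparison with $\Gamma$-supersolutions. The comparison principle behind (1) is two-sided and assumes neither convexity, contractivity, nor any property of $L$. We know of no earlier work on how uniqueness depends on the lattice.

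The proof of (1) meets two obstacles. First, we have to produce elements of $D(L)$, which we do by solving a resolvent equation. Second, $D(L)$ need not be stable under adding constants, so a test function cannot simply be shifted until it touches. We instead slide along Lipschitz curves inside $D(L)$ on smaller and smaller time scales, and obtain a differentiable test function in the limit. This iteration is in the spirit of the variational principle of Borwein and Preiss \cite{BP}. Contractivity is replaced by estimates for ratios, an idea that goes back to Thompson \cite{Th}.

Section \ref{sec:setup} recalls the framework and constructs the test functions. Section \ref{sec:main} contains the classification. In Section \ref{sec:ex}, we prove uniqueness for the L\'evy control problem of \cite{FN}, testing with the full domain but with Dirac measures only, and we give an explicit spurious solution of the heat equation.

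\section{Setup and preliminaries}\label{sec:setup}

Let $X\neq\{0\}$ be a Fr\'echet lattice, i.e., a complete metrizable locally convex vector lattice. In \cite{FN}, operators may take values in a larger locally convex vector lattice $Y$, in which $X$ is continuously embedded as a sublattice. Unless stated otherwise, we take $Y=X$. For $z,v\in X$ and $\sigma\in\R$, we write
\[
[z,v]_\sigma:=(1-\sigma)z+\sigma v.
\]
The first two definitions are taken from \cite{FN}.

\begin{definition}[$K$-convex semigroup]
A \emph{monotone semigroup} is a family $S=(S(t))_{t\geq0}$ of order preserving maps $X\to X$ with $S(0)={\rm id}$ and $S(s)S(t)=S(s+t)$. Given a family $K=(K(t))_{t\geq 0}$ of maps $X\to Y$, we call $S$ \emph{$K$-convex} if
\[
S(t)[z,v]_\sigma\leq[S(t)z,K(t)v]_\sigma\quad\text{for all }t\geq0,\ z,v\in X,\ \sigma\in[0,1].
\]
The family $K$ is \emph{strongly right-continuous} if $K(t_n)z_n\to z$ whenever $0<t_n\to0$ and $z_n\to z$. The \emph{generator} is $Lz:=\lim_{h\downarrow0}(S(h)z-z)/h$, defined on the set $D(L)$ where this limit exists in $Y$.
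\end{definition}

\begin{definition}[Viscosity solution]
Let $L\colon D\subset X\to Y$ and $M\subset Y'_+$. A continuous $u\colon[0,\infty)\to X$ is a \emph{$D$-$M$-viscosity subsolution} to $u'=Lu$ if $\mu\varphi'(t)\leq\mu L\varphi(t)$ whenever $t>0$, $\mu\in M$, and $\varphi\colon(0,\infty)\to X$ is differentiable with $\varphi\geq u$, $\varphi(t)\in D$, and $\mu\varphi(t)=\mu u(t)$. Reversing both inequalities defines \emph{supersolutions}. A \emph{solution} is both a sub- and a supersolution.
\end{definition}

\begin{definition}[Admissibility]\label{def:adm}
A monotone semigroup $S$ on a Banach lattice $X$ is \emph{admissible} if $S(t)0\geq0$ for all $t\geq0$ and $S$ is $K$-convex for a strongly right-continuous family $K$ of maps $X\to X$ with one of the following properties:
\begin{enumerate}[(i)]
\item $K(s)K(t)=K(s+t)$ for all $s,t>0$;
\item the upper Lipschitz set $\{b\in X\,|\,\limsup_{h\downarrow0}\|(K(h)b-b)^+\|/h<\infty\}$, cf.\ \cite{BDKN}, is dense in $X$.
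\end{enumerate}
It is \emph{well-posed} if, for every $u_0\in X$, the orbit $S(\cdot)u_0$ is the unique $D(L)$-$X'_+$-viscosity solution to \eqref{eq:cp}.
\end{definition}

\begin{remark}\label{rem}\leavevmode
\begin{enumerate}[a)]
\item Every strongly right-continuous convex monotone semigroup with $S(t)0\geq0$ is admissible, with $K=S$. This includes all positive linear $C_0$-semigroups.
\item If a map $F\colon X\to X$ satisfies $F[z,v]_\sigma\leq[Fz,v']_\sigma$ for all $z\in X$ and $\sigma\in[0,1]$, then the reverse inequality holds for $\sigma\leq0$. To see this, apply the assumption to $z=[[z,v]_\sigma,v]_{-\sigma/(1-\sigma)}$.
\item We use the following standard fact, cf.\ \cite[Section 1]{CEL}. If $m\colon(0,\infty)\to\R$ is continuous and $m(s)\leq m(t)+\pi(s-t)+o(|s-t|)$ as $s\to t$, then there is $\chi\in{\rm C}^1((0,\infty))$ with $\chi\geq m$, $\chi(t)=m(t)$, and $\chi'(t)=\pi$.
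\end{enumerate}
\end{remark}

An element $a\geq0$ is an \emph{order unit} if the ideal $X_a:=\bigcup_n\{z\,|\,|z|\leq na\}$ equals $X$, and a \emph{quasi-interior point} if $X_a$ is dense. Every separable Banach lattice has a quasi-interior point. By Kakutani's theorem \cite[Section 2.1]{MN}, a nonzero ideal $X_a$ in a Banach lattice is lattice isomorphic to ${\rm C}(E)$ for a compact Hausdorff space $E$, with $a$ corresponding to $1$. If $a$ is an order unit, the two norms are equivalent.

For the rest of this section, $X={\rm C}(E)$, the semigroup $S$ is admissible, $D=D(L)$, and $M$ contains all Dirac measures. Real numbers are identified with constant functions. We call $b\in X$ a \emph{barrier with constant $A\geq0$} if there is $h_0>0$ such that
\begin{equation}\label{eq:bar}
S(h)[z,b]_\sigma\leq[S(h)z,b+Ah]_\sigma\quad\text{for all }h\in(0,h_0],\ z\in X,\ \sigma\in[0,1].
\end{equation}
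The choices $\sigma=1$ and $(z,\sigma)=(-b,\frac12)$, together with $S(h)0\geq0$, give
\begin{equation}\label{eq:bar2}
S(h)b\leq b+Ah\quad\text{and}\quad S(h)(-b)\geq-b-Ah.
\end{equation}

\begin{lemma}\label{lem:basic}
The semigroup $S$ is strongly right-continuous, each $S(t)$ is continuous, and each orbit is continuous. The barriers are dense in $X$.
\end{lemma}

\begin{proof}
The first statement is \cite[Lemma 2.8]{FN}. Let $z\in X$ and $d:=K(t)(z+1)-S(t)z$. By $K$-convexity and Remark \ref{rem} b), we have $S(t)(z+\sigma)\leq S(t)z+\sigma d$ and $S(t)(z-\sigma)\geq S(t)z-\sigma d$ for $\sigma\in[0,1]$. As $S(t)$ is monotone, it is continuous at $z$. An orbit is right-continuous, hence continuous outside a countable set. Given $t>0$, choose a continuity point $s\in(0,t)$ and apply $S(t-s)$ to obtain continuity at $t$.

Every element of the upper Lipschitz set of $K$ is a barrier, so it remains to treat case (i) of Definition \ref{def:adm}. Let $v\in X$ and $\eps>0$, and choose $\tau>0$ with $\|K(s)v-v\|\leq\eps$ for $s\in(0,2\tau]$. Since $s\mapsto K(s)v$ is right-continuous, dominated convergence gives
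\[
b_n:=\frac1n\sum_{k=1}^nK\Big(\frac{k\tau}n\Big)v\to b:=\frac1\tau\int_0^\tau K(s)v\,{\rm d}s,
\]
and $\|b-v\|\leq\eps$. Let $h\in(0,\tau]$. Using $K$-convexity $n$ times, we get
\[
S(h)[z,b_n]_\sigma\leq\Big[S(h)z,\frac1n\sum_{k=1}^nK\Big(h+\frac{k\tau}n\Big)v\Big]_\sigma.
\]
The last average tends to $\frac1\tau\int_h^{\tau+h}K(s)v\,{\rm d}s\leq b+2\eps h/\tau$. Thus $b$ is a barrier with constant $2\eps/\tau$.
\end{proof}

For $\psi,g\in X$, we write $\overline L\psi\leq g$ if $\|(S(h)\psi-\psi-hg)^+\|=o(h)$, and $\underline L\psi\geq g$ if $\|(S(h)\psi-\psi-hg)^-\|=o(h)$, as $h\downarrow0$. Let $B_R$ be the open ball of radius $R$ in $X$. The next result supplies curves in $D(L)$ that are almost straight.

\begin{proposition}\label{prop:res}
For every $R>0$, there are $\lambda_0>0$ and maps $J_\lambda\colon B_R\to D(L)$, $0<\lambda\leq\lambda_0$, with the following properties.
\begin{enumerate}[(i)]
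\item $J_\lambda f-\lambda LJ_\lambda f=f$ and $\|J_\lambda f-J_\lambda f'\|\leq(R+3)\|f-f'\|$.
\item Let $\psi\in B_R$ and $f=\psi-\lambda g\in B_R$. Then $\overline L\psi\leq g$ implies $J_\lambda f\leq\psi$, and $\underline L\psi\geq g$ implies $J_\lambda f\geq\psi$.
\item $J_\lambda f\to f$ as $\lambda\downarrow0$.
\item If $\|f_0\|+\|w\|<R$ and $\eps>0$, there is $\delta>0$ such that
\[
\|J_\lambda(f+cw)-J_\lambda f-cw\|\leq\eps|c|\quad\text{whenever }\lambda,\ |c|,\ \|f-f_0\|\leq\delta.
\]
\end{enumerate}
Moreover, $L$ is closed.
\end{proposition}

\begin{proof}
Choose barriers $a,b$ with a common constant $A>0$ such that $R+1\leq a\leq R+2$ and $R+3\leq b\leq R+4$. Put $\lambda_0:=1/A$ and $C:=R+3$, and let $\lambda\leq\lambda_0$. Time steps are always taken so small that \eqref{eq:bar} holds for the barriers in use.

\emph{Step 1: A discrete equation.} Put $\theta=\theta_h:=1-e^{-h/\lambda}$, and define monotone maps by $Q_f^hz:=[z,f]_\theta$ and $V_f^h:=Q_f^hS(h)$. Since $(1-\theta)h\leq\lambda\theta$, every barrier $v$ with constant $A_v$ satisfies
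\begin{equation}\label{eq:star}
V^h_{[f,f']_\sigma}[z,v]_\sigma\leq\big[V_f^hz,\ v-\theta(v-f'-\lambda A_v)\big]_\sigma
\end{equation}
for all $f,f',z\in X$ and $\sigma\in[0,1]$. For $f\in B_R$, it follows from \eqref{eq:bar2} and \eqref{eq:star} that
\begin{equation}\label{eq:contr}
V_f^h(-a)\geq-a,\qquad V_f^ha\leq a,\qquad V_f^h[z,b]_\sigma\leq[V_f^hz,b]_\sigma-2\theta\sigma.
\end{equation}
The iterates $y_n:=(V_f^h)^n(-a)$ therefore increase and stay below $a$. Since $b-y_n\leq2C$, induction gives $y_{n+1}\leq[y_n,b]_{q^n}$ with $q:=1-\theta/C$. Hence they converge in norm to a fixed point $z_h(f)$ of $V_f^h$ with $\|z_h(f)\|\leq R+2$.

Next, let $f,f'\in B_R$ and $\|z\|,\|z'\|\leq R+2$. We claim that
\begin{equation}\label{eq:disc}
z\leq V_f^hz\ \text{ and }\ V_{f'}^hz'\leq z'\quad\text{imply}\quad z\leq z'+C\|f-f'\|.
\end{equation}
Let $\sigma\in[0,1)$ be minimal with $z\leq[z',b]_\sigma$. We may assume $\sigma>0$, so that equality holds at some point. By \eqref{eq:contr},
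\[
z\leq V_f^h[z',b]_\sigma\leq[z',b]_\sigma-2\theta\sigma+\theta\|f-f'\|.
\]
Evaluating at that point gives $2\sigma\leq\|f-f'\|$, and \eqref{eq:disc} follows from $b-z'\leq2C$.

\emph{Step 2: Proof of (i).} Let $\eps>0$ with $f\pm\eps\in B_R$. Choose a small $\tau_0>0$ such that $K(t)f\leq f+\eps$ and $K(t)(f-\eps)\leq f$ for $t\in(0,\tau_0]$. For these $t$, $K$-convexity gives
\[
S(t)Q_f^h\leq Q_{f+\eps}^hS(t)\quad\text{and}\quad S(t)Q_{f-\eps}^h\leq Q_f^hS(t).
\]
As $(Q_f^h)^n=Q_f^{nh}$, induction yields $S(\tau)Q_{f-\eps}^\tau\leq(V_f^h)^n\leq Q_{f+\eps}^\tau S(\tau)$ for $\tau=nh\leq\tau_0$. Thus $z=z_h(f)$ satisfies
\begin{equation}\label{eq:sand}
S(\tau)Q_{f-\eps}^\tau z\leq z\leq Q_{f+\eps}^\tau S(\tau)z.
\end{equation}
By the second inequality and \eqref{eq:disc}, $z\leq z_\tau(f)+C\eps$. By the first, $y:=Q^\tau_{f-\eps}z$ satisfies $V^\tau_{f-\eps}y\leq y$, so
\[
z_\tau(f)\leq y+C\eps\leq z+C\eps+2C\tau/\lambda.
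\]
Hence $z_h(f)$ is a Cauchy sequence along $h=2^{-j}$. Let $\psi=J_\lambda f$ be its limit. The Lipschitz estimate follows from \eqref{eq:disc}.

By Lemma \ref{lem:basic}, \eqref{eq:sand} holds for $z=\psi$ and all dyadic rationals $\tau\in(0,\tau_0)$, and then for all $\tau\in(0,\tau_0)$ by approximation from the right. We have $Q^\tau_{f-\eps}\psi=[\psi,v]_{-\theta_\tau}$ with $v:=2\psi-f+\eps$. By Remark \ref{rem} b), \eqref{eq:sand} therefore implies
\[
\frac{\theta_\tau}{1-\theta_\tau}(\psi-f-\eps)\leq S(\tau)\psi-\psi\leq\theta_\tau\big(K(\tau)v-S(\tau)\psi\big).
\]
As $\tau\downarrow0$, the last bracket tends to $\psi-f+\eps$ and $\theta_\tau/\tau\to1/\lambda$. Since $\eps$ is arbitrarily small, $\psi\in D(L)$ and $L\psi=(\psi-f)/\lambda$.

\emph{Step 3: Proof of (ii) and (iii).} If $\overline L\psi\leq g$, then
\[
V^h_{f-\eps}\psi-\psi=(1-\theta)(S(h)\psi-\psi)-\theta(\lambda g+\eps)\leq0
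\]
for small $h$. By \eqref{eq:disc}, $J_\lambda f\leq\psi+C\eps$ for every small $\eps>0$. If $\underline L\psi\geq g$, we use $V^h_{f+\eps}\psi\geq\psi$ instead. This proves (ii).

For small $\eps>0$, take a barrier $v$ with $f+\eps\leq v\leq f+2\eps$. If $\lambda A_v\leq\eps$, then $\overline Lv\leq(v-f)/\lambda$ by \eqref{eq:bar2}, so $J_\lambda f\leq f+2\eps$ by (ii). The negative of a barrier between $-f+\eps$ and $-f+2\eps$ gives the lower bound in (iii).

\emph{Step 4: Proof of (iv) and closedness.} Let $\eps\leq1$, and take a barrier $v$ with $\eps/2\leq v-f_0-w\leq3\eps/4$. By (i) and (iii), if $\lambda$ and $\|f-f_0\|$ are small, then
\[
v-(f+w)-\lambda A_v\geq0\quad\text{and}\quad J_\lambda f\geq f_0-\eps/4.
\]
For small $c\geq0$, \eqref{eq:star} with $f'=f+w$ shows that $z':=[z_h(f),v]_c$ satisfies $V^h_{f+cw}z'\leq z'$. Hence $z_h(f+cw)\leq z'$ by \eqref{eq:disc}, and in the limit
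\[
J_\lambda(f+cw)-J_\lambda f\leq c(v-J_\lambda f)\leq c(w+\eps).
\]
The same estimate for $-w$, applied at $f+cw$, is the lower bound. Exchanging $w$ and $-w$ covers $c<0$.

Finally, let $\psi_n\in D(L)$ with $\psi_n\to\psi$ and $L\psi_n\to g$. For large $R$ and small $\lambda$, (ii) gives $\psi_n=J_\lambda(\psi_n-\lambda L\psi_n)$. By (i), $\psi=J_\lambda(\psi-\lambda g)\in D(L)$ and $L\psi=g$.
\end{proof}

The curves in (iv) need not be differentiable, so they cannot serve as test functions. We first use them to improve an approximate contact. Fix a continuous $u\colon[0,\infty)\to X$ and $w\in X$ with $\min_Ew>0$. For $0<r<t$, we call $(t,\psi,\pi)\in(0,\infty)\times X\times\R$ an \emph{$(\eps,r)$-contact} if $\max_E(u(t)-\psi)=0$ and
\[
u(s)\leq\psi+\big(\pi(s-t)+\eps|s-t|\big)w\quad\text{for }|s-t|\leq r.
\]

\begin{lemma}\label{lem:slide}
Let $(t,\psi,\pi)$ be an $(\eps,2\eta)$-contact with $\eps\in(0,1]$, and let $P:=2|\pi|+9$. Suppose that $\Psi\colon[-P\eta,P\eta]\to X$ satisfies
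\begin{equation}\label{eq:Psi}
|\Psi(0)-\psi|\leq\frac{\eps\eta}{16}w\quad\text{and}\quad|\Psi(c)-\Psi(c')-(c-c')w|\leq\frac{\eps|c-c'|}{16P}w.
\end{equation}
Then there is an $(\eps/2,\eta/8)$-contact $(t',\psi',\pi')$ with $\psi'$ in the range of $\Psi$ and
\[
|t'-t|\leq\eta,\qquad|\pi'-\pi|\leq4\eps,\qquad|\psi'-\psi-\pi(t'-t)w|\leq3\eps\eta w.
\]
\end{lemma}

\begin{proof}
Let $q(s):=\pi(s-t)+2\eps(s-t)^2/\eta$. For $|s-t|\leq2\eta$ and $|c|\leq\eps\eta/2$, we have $|q(s)+c|\leq P\eta$, $|q'(s)|\leq P$, and
\begin{equation}\label{eq:near}
|\Psi(q(s)+c)-\psi-(q(s)+c)w|\leq\eps\eta w/8.
\end{equation}
Consequently,
\begin{equation}\label{eq:gap}
\frac{u(s)-\Psi(q(s)+c)}w\leq\eps|s-t|-\frac{2\eps(s-t)^2}\eta-c+\frac{\eps\eta}8.
\end{equation}
Let $m(c)$ be the maximum of the left-hand side over $E$ and $|s-t|\leq2\eta$. The function $m$ is continuous, and $m(\eps\eta/2)<0$ by \eqref{eq:gap}. Taking $s=t$ in \eqref{eq:near} shows that $m(-\eps\eta/2)>0$. Choose $c$ with $m(c)=0$ and a time $t'$ at which this maximum is attained. The right-hand side of \eqref{eq:gap} is negative for $|s-t|\geq\eta$, so $|t'-t|<\eta$.

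Put $\psi':=\Psi(q(t')+c)$ and $\pi':=q'(t')$. Then $\max_E(u(t')-\psi')=0$, and the three estimates follow from the definition of $q$ and \eqref{eq:near}. For $|s-t'|\leq\eta/8$,
\[
u(s)\leq\Psi(q(s)+c)\leq\psi'+\Big(\pi'(s-t')+\frac{2\eps(s-t')^2}\eta+\frac\eps{16}|s-t'|\Big)w.
\]
The last two terms in the bracket add up to at most $\eps|s-t'|/2$.
\end{proof}

By iterating the lemma, we can test with functions outside $D(L)$.

\begin{proposition}\label{prop:test}
Let $u$ be a subsolution, $t_0>0$, $\pi_0\in\R$, and $\psi_0,g,w\in X$ with $\min_Ew>0$. Assume that $u(t_0)-\psi_0$ has a zero, that
\[
u(s)\leq\psi_0+\big(\pi_0(s-t_0)+o(|s-t_0|)\big)w\quad\text{as }s\to t_0,
\]
and that $\overline L(\psi_0+cw)\leq g$ for all $c$ near $0$. Then $\pi_0w(x)\leq g(x)$ at some zero $x$ of $u(t_0)-\psi_0$. The same holds for supersolutions, with $\underline L$ in place of $\overline L$ and the last three inequalities reversed.
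\end{proposition}

\begin{proof}
Fix $\eps\in(0,1]$ and put $\eps_k:=2^{-k}\eps$. We apply Lemma \ref{lem:slide} repeatedly, with parameters $\eps_k$ and $\eta_k$, to obtain $(\eps_{k+1},\eta_k/8)$-contacts $(t_{k+1},\psi_{k+1},\pi_{k+1})$ with $\psi_{k+1}\in D(L)$. In step $k$, we use Proposition \ref{prop:res} with some $R>\|\psi_k\|+\|w\|$.

For $k=0$, let $\Psi(c):=J_\lambda(\psi_0+cw-\lambda g)$. By (iv), the second condition in \eqref{eq:Psi} holds for all small $\lambda$ and $\eta$. Fix such an $\eta=\eta_0\leq\eps$, so small that $(t_0,\psi_0,\pi_0)$ is an $(\eps,2\eta_0)$-contact and $\overline L(\psi_0+cw)\leq g$ on the domain of $\Psi$. By (iii), the first condition in \eqref{eq:Psi} holds for small $\lambda$. By (i) and (ii),
\[
L\Psi(c)=g+\big(\Psi(c)-\psi_0-cw\big)/\lambda\leq g,
\]
so that $L\psi_1\leq g$.

For $k\geq1$, let $\Psi(c):=J_\lambda(\psi_k+cw-\lambda L\psi_k)$. By (ii), $\Psi(0)=\psi_k$. This time we first fix $\lambda$ so small that \eqref{eq:Psi} holds for all small $\eta$. Since
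\[
L\Psi(c)-L\psi_k=\big(\Psi(c)-\psi_k-cw\big)/\lambda,
\]
we can then choose $\eta_k\leq\eta_{k-1}/32$ so small that $\|L\psi_{k+1}-L\psi_k\|\leq\eps_k$.

By the estimates in Lemma \ref{lem:slide}, the contacts converge to a triple $(t_*,\psi_*,\pi_*)$ with $t_*>0$ and, for all $k\geq0$,
\begin{equation}\label{eq:lim}
|t_*-t_k|\leq2\eta_k,\quad|\pi_*-\pi_k|\leq8\eps_k,\quad|\psi_*-\psi_k-\pi_*(t_*-t_k)w|\leq22\eps_k\eta_kw.
\end{equation}
We have $\max_E(u(t_*)-\psi_*)=0$. Since $L$ is closed, $\psi_*\in D(L)$ and $L\psi_*\leq g+\eps$.

Let $k\geq1$ and $\eta_k/16\leq|s-t_*|\leq\eta_{k-1}/16$. Then $|s-t_k|\leq\eta_{k-1}/8$ and $|s-t_k|\leq33|s-t_*|$. The $k$-th contact and \eqref{eq:lim} give
\[
\frac{u(s)-\psi_*}w-\pi_*(s-t_*)\leq9\eps_k|s-t_k|+22\eps_k\eta_k\leq649\,\eps_k|s-t_*|.
\]
Remark \ref{rem} c) thus applies to $m(s):=\max_E(u(s)-\psi_*)/w$ at $t_*$, with slope $\pi_*$. With the resulting $\chi$, the function $\varphi:=\psi_*+\chi w$ is a test function with $\varphi(t_*)=\psi_*$. At a zero $x_\eps$ of $u(t_*)-\psi_*$, we obtain
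\[
\pi_*w(x_\eps)\leq L\psi_*(x_\eps)\leq g(x_\eps)+\eps.
\]
By \eqref{eq:lim} with $k=0$, we have $(t_*,\psi_*,\pi_*)\to(t_0,\psi_0,\pi_0)$ as $\eps\downarrow0$. Any cluster point $x$ of $(x_\eps)$ has the required properties.

The argument used $S$ only through the conclusions of Proposition \ref{prop:res}. These are preserved when $S(t)$ and $J_\lambda$ are conjugated by $z\mapsto-z$, which gives the statement for supersolutions.
\end{proof}

\section{Main results}\label{sec:main}

The first theorem describes the role of order units.

\begin{theorem}\label{thm:unit}
Let $X=Y$ be a Banach lattice.
\begin{enumerate}[a)]
\item Assume that $X$ has an order unit, that $S$ is admissible, and that $M\subset X'_+$ contains all real lattice homomorphisms of norm one. Then every $D(L)$-$M$-viscosity subsolution $u$ satisfies $u(t)\leq S(t)u(0)$ for all $t\geq0$, and every supersolution satisfies the reverse inequality. For each $u_0\in X$, the orbit $S(\cdot)u_0$ is the unique $D(L)$-$M$-viscosity solution to \eqref{eq:cp}.
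\item Assume that $X$ has a quasi-interior point but no order unit. Then there are a positive linear $C_0$-semigroup of contractions and $y\neq0$ such that $u(t)=ty$ is a $D(L)$-$X'_+$-viscosity solution to \eqref{eq:cp} with $u_0=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) We may assume that $X={\rm C}(E)$ and that $M$ contains all Dirac measures. The orbits satisfy the viscosity inequalities by \cite[Theorem 3.1]{FN} and are continuous by Lemma \ref{lem:basic}. It remains to prove the comparison.

Put $\iota=1$ if $u$ is a subsolution and $\iota=-1$ if $u$ is a supersolution. Let $v(s):=S(s)u(0)$ and $T>0$. Choose a barrier $b$, with constant $A$, such that $b-u\geq1$ and $b-v\geq1$ on $[0,T]$. The function
\[
\ell(t,s):=\max_E\ \iota\log\frac{b-v(s)}{b-u(t)}
\]
is continuous on $[0,T]^2$ with $\ell(0,0)=0$. We have to show that $\ell(t,t)\leq0$ for $t<T$.

\emph{Step 1: Doubling the time variable.} Suppose the contrary. For a small fixed $\delta>0$, the functions
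\[
F_n(t,s):=e^{-At}\ell(t,s)-\frac\delta{T-t}-n(t-s)^2
\]
have maxima on $[0,T)\times[0,T]$ that are bounded below by a positive constant. As $n\to\infty$, the maximizers approach the diagonal and stay away from $(0,0)$ and $(T,T)$. For large $n$, we thus have a maximizer $(t_0,s_0)\in(0,T)^2$ with $\ell_0:=\ell(t_0,s_0)>0$. At this point, the smooth function
\[
e^{At}\Big(\max F_n+\frac\delta{T-t}+n(t-s)^2\Big)
\]
touches $\ell$ from above. Its partial derivatives $\pi$ in $t$ and $\kappa$ in $s$ at $(t_0,s_0)$ satisfy
\begin{equation}\label{eq:contra}
\pi+\kappa>A\ell_0.
\end{equation}
Let
\[
\alpha(t):=\pi(t-t_0)+N(t-t_0)^2,\qquad\beta(s):=\ell_0+\kappa(s-s_0)+N(s-s_0)^2.
\]
For large $N$, we have $\ell(t,s)\leq\alpha(t)+\beta(s)$ on $[0,T]^2$, with equality exactly at $(t_0,s_0)$. We may also assume that $\beta\geq\ell_0/2$ and $\beta(0)>\ell_0+\log\max_{s\leq T}\|b-v(s)\|$.

\emph{Step 2: A function that touches $u$.} Define a strictly positive $w\in X$ by
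\[
\iota\log w=\max_{s\in[0,T]}\big(\iota\log(b-v(s))-\beta(s)\big),
\]
and let $\psi:=b-w$ and $d:=|u(t_0)-\psi|$. By Step 1, $d$ has a zero and
\begin{equation}\label{eq:touch}
\iota u(t)\leq\iota\big(\psi+(1-e^{-\iota\alpha(t)})w\big)\quad\text{for }t\in[0,T].
\end{equation}
Let $\Gamma\subset[0,T]\times E$ be the compact set of all $(s,x)$ such that $s$ attains the maximum defining $w(x)$. By the condition on $\beta(0)$, the coordinate $s$ is bounded away from $0$ on $\Gamma$. If $(s,x)\in\Gamma$ and $d(x)=0$, then $\ell(t_0,s)\geq\beta(s)$, and therefore $s=s_0$.

\emph{Step 3: An estimate for $S(h)$.} Put $\psi_c:=\psi+cw$ and $\sigma_c(s):=1-(1-c)e^{-\iota\beta(s)}$. For small $|c|$, we have $\sigma_c\in[0,1]$ if $\iota=1$, and $\sigma_c\leq0$ if $\iota=-1$. By the definition of $w$,
\[
\iota\psi_c\leq\iota[v(s),b]_{\sigma_c(s)}\quad\text{for }s\in[0,T],
\]
with equality on $\Gamma$. Let $(s,x)\in\Gamma$. We use this inequality at time $s-h$ and apply $S(h)$. By \eqref{eq:bar} and Remark \ref{rem} b),
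\[
\iota S(h)\psi_c\leq\iota[v(s),b+Ah]_{\sigma_c(s-h)}
\]
for small $h$. At the point $x$, we have $\sigma_c'(s)(b-v(s))=\iota(1-c)\beta'(s)w$. Hence, uniformly on $\Gamma$,
\begin{equation}\label{eq:quot}
\iota\,\frac{S(h)\psi_c-\psi_c}h(x)\leq G(s,x)+O(|c|+h),
\end{equation}
where $G(s,x):=-\beta'(s)w(x)+A|1-e^{-\iota\beta(s)}|$.

Suppose that $(s,x)\in\Gamma$ and $d(x)=0$, so that $s=s_0$. If $\iota=1$, then $w(x)=(b-u(t_0))(x)\geq1$. If $\iota=-1$, then $w(x)=e^{\ell_0}(b-v(s_0))(x)\geq e^{\ell_0}$. In both cases, $G(s,x)\leq(A\ell_0-\kappa)w(x)$. Given $\gamma>0$, compactness thus yields $N'\geq0$ such that
\[
G\leq(A\ell_0-\kappa+\gamma)w+N'd\quad\text{on }\Gamma.
\]
Let $g:=\iota\big((A\ell_0-\kappa+2\gamma)w+N'd\big)$. For small $|c|$, \eqref{eq:quot} gives $\overline L\psi_c\leq g$ if $\iota=1$, and $\underline L\psi_c\geq g$ if $\iota=-1$. By \eqref{eq:touch}, Proposition \ref{prop:test} applies with $\psi_0=\psi$ and $\pi_0=\iota\pi$. It yields $\pi\leq A\ell_0-\kappa+2\gamma$, which contradicts \eqref{eq:contra} for small $\gamma$.

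b) Let $a$ be a quasi-interior point, and choose $d\geq a$ with $d\notin X_a$. We identify the dense ideal $X_d$ with ${\rm C}(E)$, so that $d=1$ and $\min_Ea=0$. For $t>0$, let $S(t)$ be multiplication by the continuous function $\exp(-t/a)$, read as $0$ where $a=0$, and let $S(0):={\rm id}$. Since $|S(t)z|\leq|z|$, these operators extend to a linear semigroup on $X$ with $0\leq S(t)\leq{\rm id}$. If $|z|\leq na$, then $|S(t)z-z|\leq ntd$. As $X_a$ is dense, $S$ is a $C_0$-semigroup.

Let $y_n$ be the positive multiple of $(4^{-n}d-a)^+$ whose norm in $X$ is $2^{-n}$, and put $y:=\sum_{n\geq1}y_n$ and $u(t):=ty$. If $t>0$ and $\psi\geq u(t)$, then, for $h=4^{-n}$,
\[
\psi-S(h)\psi\geq t\big(y_n-S(h)y_n\big)\geq ty_n/2.
\]
Thus $\|S(h)\psi-\psi\|/h\geq2^{n-1}t$ for all $n$, and $\psi\notin D(L)$. So there is no test function from above, and $u$ is a subsolution. Let $\varphi\leq u$ be a test function at $t$ for some $\mu\in X'_+$. Then $\mu(u-\varphi)$ is minimal at $t$, so $\mu\varphi'(t)=\mu y\geq0$. Moreover,
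\[
\mu S(h)\varphi(t)\leq\mu S(h)u(t)\leq\mu u(t)=\mu\varphi(t),
\]
so $\mu L\varphi(t)\leq0$. Hence $u$ is a supersolution.
\end{proof}

We turn to the lattices on which uniqueness never holds. A lattice seminorm $p$ is an \emph{M-seminorm} if $p(y\vee z)=\max\{p(y),p(z)\}$ for $y,z\geq0$. We call $X$ an \emph{M-lattice} if its topology is induced by M-seminorms. For a Banach lattice, this means that $X$ is isomorphic to an AM-space. The next proof adapts two classical facts about AM-spaces, the existence of suprema of compact sets and a renorming criterion, cf.\ \cite[Section 2.1]{MN}.

\begin{theorem}\label{thm:M}
Let $X$ be a Fr\'echet lattice.
\begin{enumerate}[a)]
\item If $X$ is an M-lattice, then every $X$-$X'_+$-viscosity solution to $u'=0$ is constant.
\item Assume that $X$ is not an M-lattice, and let $u_0\in X$. Let $\mathcal C$ be the set of continuous $u\colon[0,\infty)\to X$ with $u(0)=u_0$, endowed with locally uniform convergence. Then $\mathcal C$ contains a dense $G_\delta$-set of curves that are $D$-$M$-viscosity solutions to \eqref{eq:cp} simultaneously for all $Y$, all $L\colon D\subset X\to Y$, and all $M\subset Y'_+$.
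\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $f\colon I\to X$ be continuous on a compact interval. Every M-seminorm satisfies $p(\bigvee_iy_i-\bigvee_iz_i)\leq\max_ip(y_i-z_i)$ for finite families. Hence the suprema of $f$ over the dyadic grids of $I$ form a Cauchy sequence. Its limit is $\sup_If$, and $\mu(\sup_If)=\max_I\mu f$ for every lattice homomorphism $\mu\in X'$.

Let $u$ be a solution, $\mu\neq0$ such a homomorphism, and $w\in X$ with $\mu w=1$. Suppose that $\chi\in{\rm C}^1(\R)$ and that $\mu u-\chi$ attains its maximum over a compact interval $I\subset(0,\infty)$ at an interior point $t$. Then
\[
\varphi(s):=\sup_I(u-\chi w)+\chi(s)w
\]
satisfies $\varphi\geq u$ on $I$ and $\mu\varphi(t)=\mu u(t)$. As $u$ is order bounded on compact intervals, a smooth partition of unity turns $\varphi$ into a majorant on $(0,\infty)$ without changing it near $t$. Thus $\chi'(t)\leq0$.

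If $\mu u(t_1)<\mu u(t_2)$ for some $0<t_1<t_2$, this conclusion fails for $I=[t_1,t_2+1]$ and $\chi(s)=\eps s+N((s-t_2)^+)^2$ with small $\eps>0$ and large $N$. So $\mu u$ is nonincreasing, and by symmetry it is constant. Finally, the continuous lattice homomorphisms separate the points of $X$. Indeed, for each M-seminorm $p$, the completion of $X/\ker p$ is a sublattice of some ${\rm C}(E)$ by Kakutani's theorem.

b) Suppose that, for every continuous lattice seminorm $p$, there were another one, $q$, with $p(\bigvee_iz_i)\leq\max_iq(z_i)$ for all finite families in $X_+$. Then
\[
\widetilde p(z):=\inf\Big\{\max_iq(z_i)\,\Big|\,n\geq1,\ z_1,\dots,z_n\in X_+,\ |z|\leq\bigvee_iz_i\Big\}
\]
would be an M-seminorm with $p\leq\widetilde p\leq q$; the triangle inequality follows from $\bigvee_iy_i+\bigvee_jz_j=\bigvee_{i,j}(y_i+z_j)$. Since $X$ is not an M-lattice, we can therefore fix a continuous lattice seminorm $p$ such that
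\begin{equation}\label{eq:unb}
\sup\Big\{p\Big(\bigvee_iz_i\Big)\,\Big|\,n\geq1,\ z_1,\dots,z_n\in X_+,\ q(z_i)\leq1\Big\}=\infty
\end{equation}
for every continuous lattice seminorm $q$.

Let $O_N$ consist of all $u\in\mathcal C$ such that, for each $t\in[1/N,N]$, there is a finite set $F\subset(0,\infty)$ with
\[
\sum_{s\in F}|s-t|<\frac1N,\qquad p\Big(\bigvee_{s\in F}u(s)^+\Big)>N,\qquad p\Big(\bigvee_{s\in F}u(s)^-\Big)>N.
\]
By compactness, finitely many sets $F$ serve for all $t$. Hence $O_N$ is open.

To prove density, let $u\in\mathcal C$, let $q$ be a continuous lattice seminorm, and put $B:=\max_{t\leq N}p(u(t))$. By \eqref{eq:unb}, there are $z_1,\dots,z_n\in X_+$ with $q(z_i)\leq1$ and $p(\bigvee_iz_i)>N+B+1$. Let $\zeta$ be a continuous, piecewise linear, $1$-periodic curve with $\zeta(0)=0$ and $q(\zeta)\leq1$ that passes through all $\pm z_i$. Put $u_k(s):=u(s)+\zeta(ks)$. For $t\in[1/N,N]$, choose a set $F\subset[t,t+1/k]$ of at most $2n$ points on which $\zeta(k\,\cdot)$ takes all values $\pm z_i$. For either sign,
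\[
\bigvee_iz_i\leq\bigvee_{s\in F}u_k(s)^\pm+|u(t)|+\sum_{s\in F}|u(s)-u(t)|.
\]
Since $u$ is locally uniformly continuous, $u_k\in O_N$ for large $k$. As $q(u_k-u)\leq1$ and $q$ is arbitrary, $O_N$ is dense.

By Baire's theorem, $\bigcap_NO_N$ is dense. Let $u$ belong to this set, and suppose that $\varphi\geq u$ near some $t>0$ at which $\varphi$ is differentiable. Then $p(\varphi(s)-\varphi(t))\leq c|s-t|$ near $t$ for some $c$. For large $N$, the set $F$ associated with $t$ gives
\[
N<p\Big(|\varphi(t)|+\sum_{s\in F}|\varphi(s)-\varphi(t)|\Big)\leq p(\varphi(t))+\frac cN,
\]
which is impossible. The same argument excludes $\varphi\leq u$. Thus $u$ has no test functions and is a solution of every equation.
\end{proof}

\begin{corollary}
Let $X=Y$ be a separable Banach lattice. All admissible semigroups on $X$ are well-posed if and only if $X$ has an order unit. At least one of them is well-posed if and only if $X$ is isomorphic to an AM-space.
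\end{corollary}

\begin{proof}
The first equivalence follows from Theorem \ref{thm:unit} and Remark \ref{rem} a). The second follows from Theorem \ref{thm:M}, since $S(t)={\rm id}$ is admissible with generator $0$.
\end{proof}

\begin{remark}
Theorem \ref{thm:M} b) holds in every larger space $Y$. Its proof shows that it also survives if test functions are only required to dominate locally and to be differentiable at the time of contact. Theorem \ref{thm:unit}, on the other hand, concerns the norm topology. It does not cover the mixed topology or the Ornstein--Uhlenbeck example in \cite[Section 4.2]{FN}, where $K$ is only pointwise right-continuous. We do not know whether part a) remains true if both (i) and (ii) are dropped from Definition \ref{def:adm}.
\end{remark}

\section{Examples}\label{sec:ex}

We give one example from each end of the classification.

\subsection{Controlled L\'evy processes in a Hilbert space}

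Let $Z$ be a L\'evy process in a separable Hilbert space $H$, and let $\Lambda\colon H\to[0,\infty]$ be a convex running cost of superlinear growth with $\Lambda(0)=0$. On $X=\UCb(H)$, consider the value function
\[
(S(t)f)(x):=\sup_\alpha\mathbb E\bigg(f\Big(x+\int_0^t\alpha_s\,{\rm d}s+Z_t\Big)-\int_0^t\Lambda(\alpha_s)\,{\rm d}s\bigg),
\]
where $\alpha$ runs through the adapted controls of \cite[Section 4.1]{FN}. We take from there that $S$ is a convex monotone semigroup of contractions and that, for bounded Lipschitz $f$,
\begin{equation}\label{eq:levy}
0\leq S(t)f-\mathbb Ef(\cdot+Z_t)\leq t\sup_{a\in H}\big(\|f\|_{\rm Lip}\|a\|-\Lambda(a)\big).
\end{equation}
Clearly, $S(t)0=0$ and $S(t)(f+c)=S(t)f+c$ for $c\in\R$.

In \cite{FN}, $M$ consists of the Dirac measures on $H$, which are only some of the lattice homomorphisms on $X$. A Baire argument modelled on that of Deville, Godefroy, and Zizler \cite{DGZ} shows that they suffice.

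\begin{proposition}
Let $Y=\R^H$ with pointwise convergence, let $D$ be the domain of the generator of $S$ in $Y$, and let $M=\{\delta_x\,|\,x\in H\}$. For each $u_0\in\UCb(H)$, the value function $S(\cdot)u_0$ is the unique $D$-$M$-viscosity solution to \eqref{eq:cp}.
\end{proposition}

\begin{proof}
Let $W\subset X$ be a singleton or a bounded equi-Lipschitz set, and let $f_0\in X$. By \eqref{eq:levy}, stochastic continuity of $Z$, contractivity, and density of the Lipschitz functions, $\|S(t)f-f\|\to0$ as $t\downarrow0$, uniformly for $f\in f_0\pm W$. In particular, $S$ is admissible with $K=S$. Existence follows from \cite[Theorem 3.1]{FN} and Lemma \ref{lem:basic}. For uniqueness, it suffices to test with the norm generator $L$, which is a restriction of the generator in $Y$.

By the uniform convergence, the barriers that Lemma \ref{lem:basic} provides near $f_0\pm w$, for a given accuracy, have constants independent of $w\in W$. Hence so does $\delta$ in Proposition \ref{prop:res} (iv). Given $\psi\in D(L)$, fix a large $R$ and a small $\lambda$. For all small $c>0$ and all $w\in W$, the function $\psi':=J_\lambda(\psi+cw-\lambda L\psi)$ then satisfies
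\begin{equation}\label{eq:bump}
\|\psi'-\psi-cw\|\leq c/10\quad\text{and}\quad\|L\psi'-L\psi\|\leq c/(10\lambda).
\end{equation}

Since $L$ is closed, $D(L)$ is complete in the graph metric. For $U\in X$, let $O_n$ be the open set of all $\psi\in D(L)$ for which there is $y\in H$ with
\[
(U-\psi)(y)>\sup_{\|x-y\|\geq1/n}(U-\psi)(x).
\]
This set is dense. Indeed, given $\psi$ and a small $c$, choose $y$ with $(U-\psi)(y)>\sup(U-\psi)-c/10$. Then \eqref{eq:bump} with $w=\min\{1,n\|\cdot-y\|\}$ gives $\psi'\in O_n$. For $\psi$ in the dense set $\bigcap_nO_n$, maximizing sequences of $U-\psi$ are Cauchy, so the supremum is attained in $H$.

Write $X={\rm C}(E)$ with $H$ dense in $E$. By Theorem \ref{thm:unit}, it remains to show that a subsolution $u$ satisfies its inequality at every $x_0\in E$; supersolutions are treated symmetrically. Let $\varphi$ be a test function at $(t,x_0)$, and put $\psi:=\varphi(t)$ and $\pi:=\varphi'(t)(x_0)$. For $\gamma>0$ and small $c>0$, let $\eta:=c/\gamma$ and
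\begin{gather*}
w:=\frac2\gamma\big(|\varphi'(t)-\pi|+|L\psi-L\psi(x_0)|\big),\\
q(s):=\pi(s-t)+\frac{c(s-t)^2}{\eta^2},\qquad U:=\max_{|s-t|\leq\eta}\big(u(s)-q(s)\big).
\end{gather*}
For small $c$, differentiability of $\varphi$ gives $u(s)-\psi-\pi(s-t)\leq cw/2+c/5$ for $|s-t|\leq\eta$. By \eqref{eq:bump} and the density just proved, there is $\psi'\in D(L)$ with $\|\psi'-\psi-cw\|\leq c/5$ and $\|L\psi'-L\psi\|\leq\gamma$ such that $U-\psi'$ attains its maximum at some $x\in H$. Let $s$ attain the maximum defining $U(x)$. Comparing with the value at $(t,x_0)$, which is at least $-c/5$, we find
\[
(s-t)^2/\eta^2+w(x)/2\leq3/5.
\]
Thus $|s-t|<\eta$ and $L\psi(x)\leq L\psi(x_0)+\gamma$. Remark \ref{rem} c), applied to $m:=\sup_H(u(\cdot)-\psi')$, yields a test function $\psi'+\chi$ at $(s,x)$ with $\chi'(s)=q'(s)$. Since $S$ commutes with constants, it takes values in $D(L)$ and
\[
\pi-2\gamma\leq q'(s)\leq L\psi'(x)\leq L\psi(x_0)+2\gamma.
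\]
Letting $\gamma\downarrow0$ completes the proof.
\end{proof}

\subsection{The heat equation in $L^p$}

The curves in Theorem \ref{thm:M} b) are very irregular, but requiring regularity in time does not restore uniqueness. Let $X=L^p(\R)$ with $1\leq p<\infty$, and let $L=\partial_x^2$ on $D(L)=W^{2,p}(\R)$. We claim that the constant curve $u(t)=u_0:=(1-|\cdot|)^+$ is a $D(L)$-$X'_+$-viscosity solution.

Let $\varphi$ be a test function from above or below at time $t$, for a functional $\mu$ with density $g\geq0$. Then $\mu\varphi$ has an extremum at $t$, so $\mu\varphi'(t)=0$. Moreover, $\varphi(t)=u_0$ a.e.\ on $\{g>0\}$. The derivative of a Sobolev function vanishes a.e.\ on its zero set. Using this twice on each interval where $u_0$ is affine, we get $L\varphi(t)=0$ a.e.\ on $\{g>0\}$. Hence $\mu L\varphi(t)=0$, which proves the claim.

In $\UCb(\R)$, the same equation with the same initial value has the heat flow as its only $D(L)$-$X'_+$-viscosity solution, by Theorem \ref{thm:unit}.

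\end{document}
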